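# Optimal Breaches of Euclidean Distance-Preserving Data Perturbation and a Sharp Threshold on the Number of Known Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an attacker who sees a dataset after a secret orthogonal transformation and knows a few of the original records. Giannella, Liu and Kargupta gave an attack for this setting and computed its breach probability. We give the optimal attack and a closed form for its breach probability, which can be one when theirs is exponentially small in the dimension. We then determine how many known records are needed. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the second moment matrix of the normalized records. For $a$ random known records and relative error $\epsilon$, the threshold is $\sum_\ell\lambda_\ell/(a\lambda_\ell+\epsilon^2)=1$. When the sum is bounded below one, a constant fraction of *every* dataset with this spectrum is exposed with high probability. When it is bounded above one and $a\gg\log n$, there are datasets with exactly this spectrum that no attack can reliably breach.

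## 1 Introduction

An organization that wants its data analyzed, but not read, can transform the records by a secret isometry and shuffle them before release. Distance-based mining is unaffected. Privacy is less clear, because a few people whose records are in the dataset can pool what they know.

Giannella, Liu and Kargupta [1], henceforth GLK, analyzed this threat when fewer records are known than there are dimensions. Their attacker links the known records to released ones, draws a random orthogonal matrix consistent with the links, and inverts it. Their main result is the probability that this estimates an unknown record to relative error $\epsilon$.

That result leaves two questions. It concerns one attack, so it does not say what the best attack achieves. It also depends on the distance from the target to the span of the known records, so it does not say how many known records are needed. GLK studied the second question experimentally and saw an abrupt transition on Gaussian data.

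**Summary of our contributions:** We answer both questions in the model of GLK. For the spectrum $\lambda$ of the dataset (Section 3.1), put

$$F(a,\theta)=\sum_{\ell=1}^n\frac{\lambda_\ell}{a\lambda_\ell+\theta}.$$

1. We give an attack whose breach probability is optimal on every instance, and compute that probability (Theorem 4.1).
2. If $F=F(a,\epsilon^2)<1$, then $a$ random known inputs expose a fraction at least $(1-\sqrt F)^2-o(1)$ of the records, with probability tending to one as $a$ grows (Theorem 4.2). The dataset is arbitrary, and the error terms do not depend on its dimension. This is the main technical result.
3. The constant one is sharp for every spectrum, provided $a\gg\log n$. The GLK attack can still fail when $F(a,\epsilon^2/2)>1$ (Theorem 4.3). For some spectra it therefore needs $\Omega(n)$ known inputs where ours needs $O(1)$.

**Paper organization:** Section 2 reviews related work, and Section 3 fixes the model. Section 4 presents the attack and the theorems. Section 5 compares the two attacks, and Section 6 concludes. The proofs are in the appendix.

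## 2 Related Work

### 2.1 General Results on the Span of a Random Sample

**Concentrated distributions:** The equation $F(a,\theta)=1$ is a Marchenko–Pastur type fixed point. It is the noiseless case of an approximation of Sollich [2] for learning curves. Dereziński *et al.* [3] proved that it gives the mean squared distance to the span of $a$ samples, assuming a Hanson–Wright inequality and stable rank above $a$. Our Lemma A.3 is a calculation of this familiar kind. Theorem 4.2 is different: for arbitrary data the distance need not concentrate, and the equation need not describe its mean.

**Arbitrary distributions:** Mourtada and Rosasco [4, proof of Lemma 2] bound ridge leverage scores by exchangeability and concavity. With ridge $\gamma>0$, their argument bounds the expected fraction of unexposed records by $(1+\gamma/\epsilon^2)F(a,\gamma)$. This is the closest distribution-free estimate we know, and it is better than ours when $F$ is small. However, it does not reach the threshold. For a flat spectrum it is vacuous for all $a<n$ and all $\gamma$, whereas the threshold is $a=(1-\epsilon^2)n$.

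**Borrowed techniques:** We use the observation, going back to Schoenberg [5], that a power series in an inner product with nonnegative coefficients is a positive semidefinite kernel. We turn leave-one-out bounds into high-probability bounds by the forward and reverse martingale method of Aden-Ali *et al.* [6].

### 2.2 Attacks on Euclidean Distance-Preserving Data Perturbation

Liu *et al.* [7] introduced the random-matrix attack that GLK extended and analyzed. Wong *et al.* [8] noted that enough independent linked records determine the perturbation. Nosaka *et al.* [9] recently proved exact recovery from full-rank anchor data in a collaborative protocol. These exact recovery results do not apply with fewer known inputs than dimensions.

Kaplan *et al.* [10] attack transformations that preserve only the order of distances, and report high precision from a few known samples. We are not aware of an earlier optimality theorem or sharp distribution-free threshold for the GLK model.

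## 3 Euclidean Distance-Preserving Perturbation and Privacy Breaches

### 3.1 Notation and Conventions

A prime denotes transposition, $A^+$ is the pseudoinverse, $\mathbb O_n$ is the orthogonal group, and $z_+=\max(z,0)$. The private dataset $X$ has nonzero columns $x_1,\dots,x_m\in\mathbb R^n$, called records. Its *spectrum* is the list $\lambda_1,\dots,\lambda_n$ of eigenvalues of

$$\frac1m\sum_{j=1}^m\frac{x_jx_j'}{\|x_j\|^2}.$$

These are nonnegative and sum to one.

For $u$ uniform on the unit sphere of $\mathbb R^d$, let $C_d(s)=\Pr(u_1\ge s)$. For $-1<s\le1$ we have $C_1(s)=1/2$ and

$$C_d(s)=\frac{\int_0^{\arccos s}\sin^{d-2}\psi\,d\psi}{\int_0^\pi\sin^{d-2}\psi\,d\psi}\qquad(d\ge2).$$

### 3.2 Euclidean Distance-Preserving Perturbation

The owner releases the matrix $Y$ with columns $y_{\pi(i)}=M_Tx_i+v_T$. The matrix $M_T\in\mathbb O_n$, the vector $v_T$ and the permutation $\pi$ are secret. As in the main analysis of GLK, we take $v_T=0$; Section 4.4 treats translations. Then $X$ and $Y$ have the same spectrum, so $F$ can be computed from the release.

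### 3.3 Privacy Breach

The attacker knows $Y$ and $a<m$ original records, the *known inputs*. She has no other information about $X$. An *attack* is a randomized rule that selects the released version of an unknown record $x$ and outputs an estimate $\hat x$. Fix $0<\epsilon<1$.

**Definition 3.1** ([1]). The output is an *$\epsilon$-privacy breach* if $\|\hat x-x\|\le\epsilon\|x\|$.

### 3.4 Example

Let $x_1=(1,0,0,0)'$ be known and $x_2=(4,3,0,0)'$ be unknown. Exchanging the first two coordinates with the last two gives $y_1=(0,0,1,0)'$ and $y_2=(0,0,4,3)'$.

## 4 Optimal Known Input Attack

### 4.1 Linking the Known Inputs

The GLK formula is stated for known inputs that have been linked to their released versions, and we assume the same. If the records have distinct lengths, comparing lengths finds all the links. This holds almost surely for data with a joint density. Otherwise one can try the linking algorithm of [1].

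Some such assumption is necessary. If the dataset is invariant under $x\mapsto-x$, then $M_T$ cannot be distinguished from $-M_T$, and no attack can guarantee a breach probability above $1/2$.

Relabel so that $y_i=M_Tx_i$ for all $i$ and the first $a$ records are known. Let $X_a$ and $Y_a$ hold the first $a$ columns, and let

$$\mathbb M=\{M\in\mathbb O_n:MX_a=Y_a\}.$$

For each $M\in\mathbb M$, the dataset $M'Y$ is consistent with everything the attacker sees.

### 4.2 A Closed-Form Expression for the Optimal Breach Probability

Let $d=n-\operatorname{rank}X_a$. For each $j$ the attacker can compute

$$p_j=X_aY_a^+y_j,\qquad r_j=\frac{\|y_j-Y_aY_a^+y_j\|}{\|y_j\|}.$$

Since $Y_a^+y_j=X_a^+x_j$, the point $p_j$ is the projection of $x_j$ onto the span of the known inputs, and $r_j=\|x_j-p_j\|/\|x_j\|$. Put $r=\min_{j>a}r_j$. The GLK attack has breach probability

$$\rho_{\rm GLK}=\begin{cases}1&\text{if }r\le\epsilon/2,\\ C_d\big(1-\epsilon^2/(2r^2)\big)&\text{if }r>\epsilon/2.\end{cases}\tag{1}$$

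*Comment:* For $d\ge3$, the arXiv text of [1] has $\sin^{d-1}$ in the cap integral. The exponent should be $d-2$: for $d=3$ the printed expression gives a hemisphere probability $\pi/8$. We compare against the corrected value (1), rederived in Appendix A.1.

**Algorithm 1: Optimal Known Input Attack**

1. Choose $j>a$ with $r_j=r$.
2. If $r\le\epsilon$, output $\hat x=p_j$.
3. Otherwise draw a uniform unit vector $u$ orthogonal to the known inputs, and output $\hat x=p_j+\|y_j\|\sqrt{r^2-\epsilon^2}\,u$.

The possible values of $x_j$ form a sphere centered at $p_j$. GLK guess a point on this sphere. Algorithm 1 guesses an interior point whose error ball covers the largest cap, a familiar device in sphere covering.

**Theorem 4.1.** *Let*

$$\rho^*=\begin{cases}1&\text{if }r\le\epsilon,\\ C_d\big(\sqrt{1-\epsilon^2/r^2}\big)&\text{if }r>\epsilon.\end{cases}$$

1. *For every $M_T\in\mathbb M$, Algorithm 1 breaches with probability exactly $\rho^*$.*
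2. *If $M_T$ is uniform on $\mathbb M$, no attack breaches with larger probability. Hence $\rho^*$ is the largest probability an attack can guarantee for all $M_T\in\mathbb M$.*
3. *We have $\rho^*\ge\rho_{\rm GLK}$, strictly if $r>\epsilon/2$ and $d\ge2$. If $r=\epsilon$, then $\rho^*=1$ and $\rho_{\rm GLK}\le e^{-d/8}$.*

*Example revisited:* Here $d=3$, $r=0.6$ and $C_3(s)=(1-s)/2$. For $\epsilon=0.6$, Algorithm 1 outputs $(4,0,0,0)'$ and always breaches, while $\rho_{\rm GLK}=1/4$.

### 4.3 A Sharp Threshold on the Number of Known Inputs

From now on, the known inputs are a uniformly random set of $a$ records. Call record $j$ *exposed* if $r_j\le\epsilon$. The attacker can recognize each exposed record, and $p_j$ estimates it to relative error $\epsilon$. Let $\varphi$ be the fraction of all $m$ records that are exposed.

**Theorem 4.2.** *Let $X$ be any dataset with $F=F(a,\epsilon^2)<1$. Then*

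$$\mathbb E\varphi\ge\Big(\sqrt{\tfrac{a-1}{a+1}}-\sqrt F\Big)_+^2,$$

*and for every $0<\delta<1$,*

$$\Pr\big(\varphi<(1-\sqrt F)^2-\delta\big)\le4e^{-\delta^3a/32}.$$

*In particular, suppose $F\le1-\eta$ for some $\eta>0$, and $m>8a/\eta^2$. Then $\rho^*=1$ with probability at least $1-4\exp(-2^{-14}\eta^6a)$ over the known inputs.*

The main step is to expand the expected regularized projection onto the known inputs into diagonal and off-diagonal terms. For arbitrary data we cannot evaluate the off-diagonal terms. However, they form a series in which every term is nonpositive, and keeping only the first term gives the sharp constant (Lemma A.1).

The next theorem shows that the threshold cannot be moved.

**Theorem 4.3.** *For each $0<\eta\le1$ there are $C,c>0$ with the following property. Let $\lambda\in\mathbb R^n$ be any nonnegative vector summing to one. In each case below there is a dataset $X^0$ with spectrum exactly $\lambda$, distinct record lengths, and $n^6\le m\le4n^6$, for which the stated conclusion holds.*

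1. *Suppose $F(a,\epsilon^2)\ge1+\eta$. If the private dataset is $OX^0$ with $O$ uniform on $\mathbb O_n$, and the release is $X^0$, then every attack breaches with probability at most $1/n+Cn^6e^{-ca}$.*
2. *Suppose $F(a,\epsilon^2/2)\ge1+\eta$. Then the GLK attack breaches $X^0$ with probability at most $1/n+Cn^6e^{-ca}$.*

*Comment:* The bound tends to zero when $a/\log n\to\infty$. By averaging over $O$, part 1 shows that each attack obeys the bound on some fixed dataset with spectrum $\lambda$.

### 4.4 Known Input Attack on General Distance-Preserving Data Perturbation

Suppose $v_T$ is arbitrary and the known inputs are linked. The attacker projects $y_j$ onto the affine hull of $y_1,\dots,y_a$ and outputs the same affine combination of $x_1,\dots,x_a$. This is the projection of $x_j$ onto the affine hull of the known inputs.

**Corollary 4.4.** *Let $\varphi$ be the fraction of records that this procedure estimates to relative error $\epsilon$. The two displayed bounds of Theorem 4.2 hold with $F+1/a$ in place of $F$, provided $F+1/a<1$.*

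Here the lengths $\|x_j\|$ are hidden, so the attacker may not know which estimates are breaches. We do not claim optimality in this case.

## 5 Comparison and Discussion

We compare the attacks analytically, for linkable datasets with $m\gg a$ and fixed $\epsilon$.

**The worst spectrum:** By concavity, $F(a,\theta)\le1/(a/n+\theta)$, with equality for the flat spectrum. So as $n\to\infty$, the number of known inputs needed to breach every dataset is $(1-\epsilon^2+o(1))n$. The GLK attack needs at least $(1-\epsilon^2/2-o(1))n$.

**An unbounded gap:** Let $s$ eigenvalues share mass $1-\frac34\epsilon^2$, and let the other $n-s$ share mass $\frac34\epsilon^2$ equally. Then

$$F(a,\epsilon^2)\le\frac sa+\frac34,\qquad F(a,\epsilon^2/2)\ge\Big(\frac a{n-s}+\frac23\Big)^{-1}.$$

The first quantity is at most $7/8$ once $a\ge8s$. So $O(s)$ known inputs let Algorithm 1 breach every dataset with this spectrum with probability $0.99$, whatever $n$ is. The second is at least $12/11$ at $a=\lfloor(n-s)/4\rfloor$. For fixed $s$, there are therefore datasets with this spectrum on which the GLK attack succeeds with vanishing probability even from about $n/4$ known inputs.

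## 6 Conclusion

We found the optimal known input attack on orthogonal data perturbation and, for every spectrum, the sharp worst-case threshold for its success. A data owner can evaluate the threshold before release. A value $F<1$ shows vulnerability. A value $F>1$ shows only that the spectrum alone does not imply a breach.

We have not shown that the exposed fraction $(1-\sqrt F)^2$ is optimal. It would be interesting to know whether it can be raised to $1-F$.

## Appendix A: Supplementary Material

We use four standard inequalities.

- **Caps** [11]. For $0\le s<1$, $C_d(s)\le e^{-ds^2/2}$.
- **Bounded differences** [12]. Suppose changing any one of $t$ independent arguments changes $H$ by at most $b$. Then $\Pr(H\le\mathbb EH-y)\le e^{-2y^2/(tb^2)}$.
- **Azuma–Hoeffding** [12]. The average of $s$ adapted $[0,1]$-valued variables exceeds the average of their conditional means by $y$ with probability at most $e^{-2sy^2}$. The same bound holds for falling short by $y$.
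- **Hanson–Wright** [13]. For $z$ uniform on $\{\pm1\}^n$ and an absolute constant $c_0>0$,
$$\Pr(|z'Az-\operatorname{tr}A|\ge y)\le2\exp\big(-c_0\min\{y^2/\|A\|_F^2,\ y/\|A\|\}\big).$$

### A.1 Optimal Attack: Proof of Theorem 4.1

Fix $j>a$ and scale so that $\|y_j\|=1$. If $r_j\le\epsilon$, then $p_j$ is always a breach. If $r_j>0$, write $x_j=p_j+r_jw$, where $w$ is a unit vector in the orthogonal complement $E$ of the known inputs. For a unit vector $u\in E$ and $s>0$, the estimate $p_j+su$ is a breach exactly when

$$u'w\ge\frac{s^2+r_j^2-\epsilon^2}{2sr_j}.\tag{2}$$

Let $r_j>\epsilon$. The right side is smallest at $s=\sqrt{r_j^2-\epsilon^2}$, where it equals $\sqrt{1-\epsilon^2/r_j^2}$. Taking $u$ uniform proves part 1.

If $M_T$ is uniform on $\mathbb M$, then $w$ is uniform on the unit sphere of $E$ and independent of the attacker's output. Projecting an estimate onto $p_j+E$ does not increase its error, and $p_j$ itself fails when $r_j>\epsilon$. So by (2), any estimate of such a record succeeds with probability at most $C_d(\sqrt{1-\epsilon^2/r_j^2})$. This is nonincreasing in $r_j$, which proves part 2.

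The GLK estimate $\hat M'y_j$, with $\hat M$ uniform on $\mathbb M$, has $s=r_j$ and $u$ uniform. So (2) gives (1). Part 3 follows from $\sqrt{1-z}<1-z/2$ for $0<z\le1$, the strict monotonicity of $C_d$ for $d\ge2$, and $C_d(1/2)\le e^{-d/8}$. ∎

### A.2 Sharp Threshold: Proof of Theorem 4.2

We work with arbitrary nonzero vectors $v_1,\dots,v_m$ and any $\theta>0$. The theorem is the case $v_j=x_j/\|x_j\|$, $\theta=\epsilon^2$.

Let $\xi_1,\xi_2,\dots$ be independent uniform draws from this list. Let $\mathbb E\xi_1\xi_1'$ have eigenvalues $\lambda_\ell$ and orthonormal eigenvectors $w_\ell$. Put $f_t=tF(t,\theta)$, which increases with $t$.

Let $\gamma$ be a positive function on the list, and write $\gamma_i=\gamma(\xi_i)$. For a finite index set $A$, define

$$R_A=\Big(I+\sum_{i\in A}\xi_i\xi_i'/\gamma_i\Big)^{-1}.$$

Write $[t]=\{1,\dots,t\}$ and $R_t=R_{[t]}$. For a sample of size $t$, set

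$$\Xi=[\xi_1\cdots\xi_t],\quad\Gamma=\operatorname{diag}(\gamma_i),\quad K=\Xi'\Xi+\Gamma,\quad D_i=\gamma_i+\xi_i'R_{[t]\setminus i}\,\xi_i.$$

The Woodbury, Sherman–Morrison and Schur complement formulas give

$$I-R_t=\Xi K^{-1}\Xi'=\sum_{i=1}^t\frac{R_{[t]\setminus i}\,\xi_i\xi_i'}{D_i},\qquad(K^{-1})_{ii}=\frac1{D_i}.\tag{3}$$

The matrix $R_A$ is positive definite and acts as the identity on the orthogonal complement of $\{\xi_i:i\in A\}$. Hence $D_i$ is at least the squared distance from $\xi_i$ to the span of the other $t-1$ draws.

The proof rests on the following inequality.

**Lemma A.1.** *Let $w$ be a unit vector and $q_s=\mathbb E\,w'(I-R_s)w$. For $t\ge2$,*

$$\frac{q_{t-2}}{1-q_{t-2}}\le t\,\mathbb E\frac{(w'\xi_1)^2}{D_1}.$$

**Proof:** Call the right side $Z$. By (3) and symmetry,

$$q_t=Z+t(t-1)\,\mathbb E\big[(w'\xi_1)(w'\xi_2)(K^{-1})_{12}\big].$$

Condition on $\xi_3,\dots,\xi_t$. Put $R=R_{\{3,\dots,t\}}$ and $\Delta(v)=\gamma(v)+v'Rv$. The leading $2\times2$ block of $K^{-1}$ is the inverse of the Schur complement

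$$\begin{pmatrix}\Delta(\xi_1)&\xi_1'R\xi_2\\ \xi_1'R\xi_2&\Delta(\xi_2)\end{pmatrix}.$$

Since $\gamma>0$, Cauchy–Schwarz gives $(\xi_1'R\xi_2)^2<\Delta(\xi_1)\Delta(\xi_2)$. Therefore

$$(K^{-1})_{12}=-\sum_{h\ge0}\frac{(\xi_1'R\xi_2)^{2h+1}}{\Delta(\xi_1)^{h+1}\Delta(\xi_2)^{h+1}}.$$

The draws $\xi_1,\xi_2$ are independent and identically distributed. So the conditional mean of $(w'\xi_1)(w'\xi_2)(K^{-1})_{12}$ equals $-\sum_h\|\zeta_h\|^2$, where

$$\zeta_h=\mathbb E_{\xi_2}\frac{(w'\xi_2)\,(R^{1/2}\xi_2)^{\otimes(2h+1)}}{\Delta(\xi_2)^{h+1}}.$$

All expectations are finite sums, so they commute with the series. Keeping only $h=0$,

$$Z\ge q_t+t(t-1)\,\mathbb E\|\zeta_0\|^2.\tag{4}$$

Now apply the sum in (3) to the $t-1$ draws $\xi_2,\dots,\xi_t$. By symmetry,

$$q_{t-1}=(t-1)\,\mathbb E\frac{(w'R\xi_2)(\xi_2'w)}{\Delta(\xi_2)}=(t-1)\,\mathbb E\big[(R^{1/2}w)'\zeta_0\big].$$

Since $\mathbb E\|R^{1/2}w\|^2=1-q_{t-2}>0$, Cauchy–Schwarz gives

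$$q_{t-1}^2\le(t-1)^2(1-q_{t-2})\,\mathbb E\|\zeta_0\|^2.$$

Insert this in (4) and use $q_t\ge q_{t-1}\ge q_{t-2}\ge0$:

$$Z\ge q_{t-2}+\frac{q_{t-2}^2}{1-q_{t-2}}=\frac{q_{t-2}}{1-q_{t-2}}.\qquad∎$$

Let $N_t$ count the $i\le t$ for which $\xi_i$ is within distance $\sqrt\theta$ of the span of the other $t-1$ draws. To obtain concentration, we bound $N_t$ below by a statistic that no single draw can change much.

**Lemma A.2.** *For each $t\ge2$ there is a function $H_t$ of $\xi_1,\dots,\xi_t$ such that $0\le H_t\le N_t$, changing one draw changes $H_t$ by at most one, and*

$$\mathbb EH_t\ge\big(\sqrt{t-2}-\sqrt{f_t}\big)_+^2.$$

**Proof:** If $f_t\ge t-2$, take $H_t=0$. Otherwise put

$$\sigma_\ell=\frac\theta{t\lambda_\ell+\theta},\qquad g(v)=\sum_\ell\sigma_\ell^2(w_\ell'v)^2,\qquad\alpha=\sqrt{\frac{t-2}{f_t}}-1>0.$$

Choose $\gamma=\alpha g$, which is positive on nonzero vectors, and define

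$$H_t=\sum_{i=1}^t\Big(\frac{\gamma_i}{D_i}-\frac{\gamma_i}\theta\Big)_+.$$

Each term is at most one and is positive only if $D_i<\theta$. Hence $H_t\le N_t$.

*The mean.* Taking traces in (3) gives $\operatorname{tr}(I-R_t)=\sum_i(1-\gamma_i/D_i)$. Each difference $R_{s-1}-R_s$ has rank at most one and lies between $0$ and $I$. Hence

$$\mathbb E\operatorname{tr}(I-R_{t-2})\ge t-2-\alpha t\,\mathbb E\frac{g(\xi_1)}{D_1}.$$

Lemma A.1 says $q_{t-2}\le Z/(1+Z)$, and $Z/(1+Z)$ is the minimum over $\sigma$ of $(1-\sigma)^2+\sigma^2Z$. Take $w=w_\ell$ and $\sigma=\sigma_\ell$, and sum over $\ell$:

$$\mathbb E\operatorname{tr}(I-R_{t-2})\le\sum_\ell(1-\sigma_\ell)^2+t\,\mathbb E\frac{g(\xi_1)}{D_1}.$$

By the definition of $H_t$,

$$t\,\mathbb E\frac{g(\xi_1)}{D_1}\le\frac t\theta\,\mathbb Eg(\xi_1)+\frac{\mathbb EH_t}\alpha=\sum_\ell\sigma_\ell(1-\sigma_\ell)+\frac{\mathbb EH_t}\alpha.$$

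Since $\sum_\ell(1-\sigma_\ell)=f_t$, the last three displays give

$$t-2\le(1+\alpha)\big(f_t+\mathbb EH_t/\alpha\big).$$

As $t-2=(1+\alpha)^2f_t$, we get $\mathbb EH_t\ge\alpha^2f_t=(\sqrt{t-2}-\sqrt{f_t})^2$.

*Changing one draw.* Let $B=\Gamma^{1/2}K^{-1}\Gamma^{1/2}$. Then $0\prec B\preceq I$ and $B_{ii}=\gamma_i/D_i$. Let $B^{(j)}$ be the same matrix for the sample without $\xi_j$, padded with a zero row and column. Block inversion gives

$$B-B^{(j)}=Be_je_j'B/B_{jj}.$$

This matrix is positive semidefinite with trace $(B^2)_{jj}/B_{jj}\le1$. So $H_t$ exceeds $\sum_{i\ne j}(B^{(j)}_{ii}-\gamma_i/\theta)_+$ by an amount in $[0,1]$. That sum does not depend on $\xi_j$. ∎

**Proof of Theorem 4.2:** Let $\varphi_t$ be the fraction of the $v_j$ within distance $\sqrt\theta$ of the span of $\xi_1,\dots,\xi_t$. The first $a$ draws use at most $a$ distinct indices. Adding random further indices produces a uniform $a$-subset and can only enlarge the span. So it suffices to prove the bounds for $\varphi_a$.

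By exchangeability, $\mathbb E\varphi_a=\mathbb EN_{a+1}/(a+1)$. Lemma A.2 and $F(a+1,\theta)\le F$ give the first bound.

The second bound is trivial if $\delta a<8$. Otherwise let $s=\lfloor\delta a/4\rfloor-1\ge1$ and $p=(1-\sqrt F)^2$. A bar denotes the average over $a-s<t\le a$. The function $y\mapsto(\sqrt y-\sqrt{f_a})_+^2$ is $1$-Lipschitz, and $f_t\le f_a=aF$. So for these $t$,

$$\mathbb EH_t\ge ap-(a-t+2)\ge a(p-\delta/4).$$

By bounded differences,

$$\bar H/a\ge p-\delta/2\tag{5}$$

except with probability $e^{-\delta^2a/8}$.

Let $J_t$ indicate that $\xi_t$ is within distance $\sqrt\theta$ of the span of $\xi_1,\dots,\xi_{t-1}$. Let $\mathcal G_t$ be generated by the multiset $\{\xi_1,\dots,\xi_t\}$ and the sequence $\xi_{t+1},\dots,\xi_a$. These $\sigma$-fields grow as $t$ decreases, and $J_t$ is $\mathcal G_{t-1}$-measurable. Exchangeability gives $\mathbb E[J_t\mid\mathcal G_t]=N_t/t\ge H_t/a$. By Azuma–Hoeffding in reverse time,

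$$\bar J\ge\bar H/a-\delta/4\tag{6}$$

except with probability $e^{-\delta^2s/8}$.

In forward time, $\mathbb E[J_t\mid\xi_1,\dots,\xi_{t-1}]=\varphi_{t-1}\le\varphi_a$. Hence

$$\varphi_a\ge\bar J-\delta/4\tag{7}$$

except with probability $e^{-\delta^2s/8}$.

Together, (5)–(7) give $\varphi_a\ge p-\delta$. Since $s\ge\delta a/4-2$, the total failure probability is at most $3e^{1/4}e^{-\delta^3a/32}\le4e^{-\delta^3a/32}$.

Finally, $F\le1-\eta$ implies $p\ge\eta^2/4$. Taking $\delta=\eta^2/8$ gives $\varphi\ge\eta^2/8>a/m$ with the stated probability. Then some unknown record is exposed, so $\rho^*=1$. ∎

### A.3 Sharp Threshold: Proof of Theorem 4.3

Constants in this subsection depend only on $\eta$. Write $\Lambda=\operatorname{diag}(\lambda)$.

**Lemma A.3.** *Suppose $F(a,\theta)\ge1+\eta$ with $0<\eta\le1$. Let $\xi_i=\Lambda^{1/2}z_i$, where $z_0,\dots,z_a$ are independent and uniform on $\{\pm1\}^n$. Then*

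$$\Pr\big(\operatorname{dist}^2(\xi_0,\operatorname{span}(\xi_1,\dots,\xi_a))\le\theta\big)\le Ce^{-ca}.$$

**Proof:** By adjusting $C$, we may assume that $a$ is large. Rescale $\Lambda$ so that $\theta=1$, and put $L=3/\eta$ and $\beta=\eta/8$.

Replace each $\lambda_\ell$ by $\min(\lambda_\ell,L/a)$. This applies a contraction to all the vectors, so the distance does not increase. Each term of $F$ shrinks by a factor of at most $1+\eta/3$. We may therefore assume

$$\|\Lambda\|\le L/a,\qquad F(a,1)\ge1+4\beta.$$

Let $P_t$ project onto the orthogonal complement of $\xi_1,\dots,\xi_t$. Put $\tau_t=\operatorname{tr}(P_t\Lambda)$ and $\mu_t=\mathbb E\tau_t$. Enlarging the span by one vector lowers $\tau_t$ by an amount in $[0,L/a]$.

*Step 1.* For any diagonal $0\preceq\Lambda\preceq(L/a)I$ and any $t\le a$,

$$\mu_t\ge1+\beta\quad\Longrightarrow\quad\Pr(\|P_t\xi_0\|^2\le1)\le3e^{-ca}.\tag{8}$$

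Indeed, bounded differences gives $\tau_t\ge1+\beta/2$ except with probability $e^{-\beta^2a/(2L^2)}$. Condition on such a sample. Then $\|P_t\xi_0\|^2=z_0'Az_0$ with $A=\Lambda^{1/2}P_t\Lambda^{1/2}$, and

$$\operatorname{tr}A=\tau_t,\qquad\|A\|\le L/a,\qquad\|A\|_F^2\le L\tau_t/a.$$

Apply Hanson–Wright with $y=\tau_t-1$. The minimum in its exponent is at least $ay^2/(L\tau_t)\ge\beta^2a/(6L)$. This proves (8).

*Step 2.* It remains to show that $\mu_a\ge1+2\beta$. We have $\mu_0=\operatorname{tr}\Lambda\ge F(a,1)\ge1+4\beta$. Suppose $t\le a$ is the first index with $\mu_t<1+2\beta$.

Fix a coordinate $\ell$. Deleting it from all the vectors has the same effect on distances as adding $e_\ell$ to the span. So after the deletion, $\mu_{t-1}$ is still at least $1+2\beta-L/a\ge1+\beta$.

Let $G_\ell$ be the Gram matrix of $\xi_1,\dots,\xi_t$ with coordinate $\ell$ deleted. By (8) and a union bound, with probability at least $1-3ae^{-ca}$ each of these shortened vectors is at distance more than one from the span of the others. On that event $G_\ell$ is invertible and $\operatorname{tr}G_\ell^{-1}\le a$.

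Let $b\in\{\pm1\}^t$ hold the deleted signs, which are independent of $G_\ell$. The full Gram matrix is $G_\ell+\lambda_\ell bb'$. On the same event, Sherman–Morrison gives

$$(P_t)_{\ell\ell}=1-\lambda_\ell b'(G_\ell+\lambda_\ell bb')^{-1}b=\frac1{1+\lambda_\ell b'G_\ell^{-1}b}.$$

Jensen's inequality over $b$ yields $\mathbb E(P_t)_{\ell\ell}\ge(1-3ae^{-ca})/(1+a\lambda_\ell)$. Multiply by $\lambda_\ell$ and sum. For large $a$,

$$\mu_t\ge(1-3ae^{-ca})(1+4\beta)\ge1+2\beta,$$

a contradiction. ∎

**Proof of Theorem 4.3:** Put $\theta=(1+\eta/3)\epsilon^2$ in part 1 and $\theta=(1+\eta/3)\epsilon^2/2$ in part 2. In both cases,

$$F(a,\theta)\ge\frac{1+\eta}{1+\eta/3}\ge1+\eta/2.$$

Since $F(a,\cdot)\le n/a$, either hypothesis also gives $d\ge n-a\ge\eta a$.

*Construction.* Choose $Q=2^h$ with $n^3\le Q<2n^3$. Independently draw uniform vectors $b_1,\dots,b_n\in\mathbb F_2^h$ and uniform signs $\omega_{i\ell}$ for $i\le Q$, $\ell\le n$. The records are indexed by a block $i\le Q$ and an element $u\in\mathbb F_2^h$, so $m=Q^2$. Define

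$$z_{i,u}(\ell)=\omega_{i\ell}\,(-1)^{b_\ell\cdot u}.$$

The vectors $\Lambda^{1/2}z_{i,u}$ have length one. Multiply them by distinct positive numbers to obtain $X^0$.

The $b_\ell$ are distinct with probability at least $1-n^2/(2Q)\ge1/2$. In that case, orthogonality of characters gives $Q^{-1}\sum_uz_{i,u}z_{i,u}'=I$ for each block, so the spectrum is exactly $\lambda$.

*Distances.* The known inputs lie in distinct blocks except with probability $a^2/(2Q)\le1/(2n)$. Fix such a choice of indices and one unknown index.

Given the $b_\ell$, sign vectors from distinct blocks are independent and uniform. If the unknown index $(i,\tilde u)$ shares a block with a known index $(i,u)$, the coordinatewise ratio of their sign vectors is $((-1)^{b_\ell\cdot(u+\tilde u)})_\ell$. This ratio is uniform and independent of the known sign vectors. In either case, all $a+1$ sign vectors are independent and uniform.

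Lemma A.3, applied with $\eta/2$, and a union bound give

$$\Pr(r^2\le\theta)\le\frac1{2n}+mCe^{-ca}.$$

Conditioning on the $b_\ell$ being distinct at most doubles this. So some fixed $X^0$ has spectrum $\lambda$ and satisfies $r^2>\theta$ except with probability $1/n+8Cn^6e^{-ca}$ over the known inputs.

*Breach probability.* In part 1, the value of $r$ does not depend on $O$. Given the attacker's information, $M_T=O'$ is uniform on $\mathbb M$. If $r^2>\theta$, then $1-\epsilon^2/r^2\ge\eta/4$. By Theorem 4.1 and the cap bound, every attack then succeeds with probability at most $e^{-\eta^2a/8}$.

In part 2, $r^2>\theta$ gives $1-\epsilon^2/(2r^2)\ge\eta/4$. So (1) gives $\rho_{\rm GLK}\le e^{-\eta^3a/32}$. Adjusting $C$ and $c$ completes both parts. ∎

### A.4 General Perturbations: Proof of Corollary 4.4

For $\kappa>0$, apply Appendix A.2 with $\theta=\epsilon^2$ to the vectors $v_j=(x_j',\kappa)'/\|x_j\|\in\mathbb R^{n+1}$. Their second moment matrix has the matrix of Section 3.1 as a principal submatrix. By eigenvalue interlacing, their value of $F$ is at most $F(a,\epsilon^2)+1/a$, for every $\kappa$.

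For a nonempty index set $S$, the squared distance from $v_j$ to the span of $\{v_i:i\in S\}$ is

$$\frac1{\|x_j\|^2}\min_b\Big\{\Big\|x_j-\sum_{i\in S}b_ix_i\Big\|^2+\kappa^2\Big(1-\sum_{i\in S}b_i\Big)^2\Big\}.$$

As $\kappa\to\infty$, the minimum increases to the squared distance from $x_j$ to the affine hull of $\{x_i:i\in S\}$. There are finitely many pairs $(S,j)$. So for large $\kappa$, whenever $v_j$ is within $\epsilon$ of the span, $x_j$ is within $\epsilon\|x_j\|$ of the affine hull. The two bounds follow. ∎
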